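# Feedback, modularity, and causal Bayesian networks without potential outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract** A causal Bayesian network over an acyclic graph can always be read as a deterministic system with unobserved noise. We ask what happens if the intervention principle and modularity are retained but acyclicity is not imposed. Variables are finite-valued, the actual distribution is strictly positive, and interventions set variables to values. We first show that the two axioms admit exactly the structures in which no two variables are direct causes of each other, and that the causal Markov condition and a factorization form of the causal minimality condition continue to hold. Our main result is that the deterministic reading does not survive. There is a network of twelve variables, each with at most three values, whose post-intervention distributions cannot be obtained from any potential outcomes obeying the consistency rule. No uniquely solvable structural equations generate it, even with hidden variables and dependent errors. The number three is optimal: every network of binary variables, cyclic or not, is generated by uniquely solvable equations with independent errors.

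**Keywords** Causal Bayesian network · Determinism · Feedback · Intervention · Modularity · Potential outcomes

## 1 Introduction

Some assumptions of causal modeling that look like conveniences turn out to be consequences of what causal claims are taken to mean. Zhang and Spirtes (2011) showed that the causal minimality condition is one of them. When the actual distribution is positive, it follows from the interventionist definition of direct cause and the *intervention principle*, the rule by which post-intervention probabilities are calculated from actual ones. Their argument is confined to acyclic structures, although the definition and the formula both make sense for any directed graph. Is acyclicity also a consequence of the interventionist axioms? If not, what does it contribute?

Our answer is that it guarantees the possibility of determinism. Every acyclic causal Bayesian network is generated by deterministic equations with independent errors (Druzdzel and Simon 1993; Pearl 2000). One may therefore always suppose that each individual has *potential outcomes*, that is, definite values that its variables would take under each intervention. Critics have questioned whether this supposition is warranted (Dawid 2000), but no acyclic network can refute it. We show that a cyclic network can, while obeying the same axioms.

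We assume throughout a positive distribution over finitely many finite-valued variables, the intervention principle, and modularity. Section 2 determines the structures that these assumptions allow. Section 3 constructs a network with no potential outcomes, using variables with at most three values. Section 4 proves that there is no such network with binary variables.

Most work on causal feedback starts from structural equations and imposes conditions on their solutions (Spirtes 1995; Halpern 2000; Bongers et al. 2021). When solutions are unique, potential outcomes are present from the outset. Factorizations along cycles have been studied by Everett and Fischer (2020), and feedback concealed by cancellation by Vilasini and Colbeck (2022). Ferradini et al. (2025) showed that cyclic equations yield the Markov factorization just in case they have one solution *on average*, which is weaker than unique solvability. That result concerns a given system of equations, and leaves open whether some other, uniquely solvable system has the same post-intervention distributions.

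The closest precedent comes from the study of processes without causal order. Baumeler and Wolf (2016) found probabilistic processes that are consistent under arbitrary local operations but are not mixtures of consistent deterministic ones (see also Kunjwal and Oreshkov 2023). The standard example (Baumeler et al. 2014) uses a random bit shared by all the parties, and does not factorize into local mechanisms. Ours factorizes under every intervention, and each factor is the actual conditional distribution of a variable given its direct causes. The two notions of consistency differ, as we explain at the end of Sect. 3. To our knowledge, it has not been shown before that the axioms of causal Bayesian networks can hold where potential outcomes are impossible.

## 2 The intervention principle in the presence of feedback

Let $\mathbf V$ be a finite set of finite-valued variables, and let $G$ be a directed graph over $\mathbf V$ with no arrow from a variable to itself. Directed cycles are allowed. We write $\mathbf{Pa}(X)$ for the set of parents of $X$ in $G$, and count each variable among its own descendants.

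For each $\mathbf S\subseteq\mathbf V$ and each value setting $\mathbf s$, the intervention $\mathbf S:=\mathbf s$ results in a distribution $P_{\mathbf S:=\mathbf s}$ under which $\mathbf S=\mathbf s$ with probability one. Variables outside $\mathbf S$ are called *free*. The empty intervention gives the actual distribution $P$, which is assumed to be strictly positive. We call $k_X=P(X\mid\mathbf{Pa}(X))$ the *mechanism* of $X$. The axioms are these.

> **Intervention principle (IP):** For every intervention,
> $$P_{\mathbf S:=\mathbf s}(\mathbf V\setminus\mathbf S)=\prod\nolimits_{X\notin\mathbf S}k_X(X\mid \mathbf{Pa}(X)),$$
> where members of $\mathbf S$ on the right take the values $\mathbf s$.

> **Modularity:** For every intervention and every free $X$,
> $$P_{\mathbf S:=\mathbf s}(X\mid\mathbf{Pa}(X))=k_X(X\mid\mathbf{Pa}(X))$$
> at all values of the parents that agree with $\mathbf s$.

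These are the clauses of Pearl's (2000, Definition 1.3.1) definition of a causal Bayesian network, with acyclicity omitted.[1]

On the interventionist interpretation, $X$ is a direct cause of $Y$ if, with all remaining variables set to some values, two settings of $X$ give different distributions of $Y$ (Woodward 2003; Zhang and Spirtes 2011). By the IP, this means that $X$ is a parent on which $k_Y$ really depends. Deleting all other arrows preserves both axioms, so we take $G$ to be the graph of direct causes. A family of post-intervention distributions that satisfies the IP and modularity will be called a *network*, and $G$ its *causal structure*.

[1] For acyclic graphs modularity follows from the IP. Zhang and Spirtes use it as a premise in motivating the IP, and we keep it as a separate axiom.

**Lemma 1** *In every network, for $X\notin\mathbf S$ and every value $x$,*
$$P_{\mathbf S:=\mathbf s,\,X:=x}(\mathbf{Pa}(X))=P_{\mathbf S:=\mathbf s}(\mathbf{Pa}(X)).$$

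*Proof* Let $\mathbf p$ be a value setting of the parents that agrees with $\mathbf s$. Summing the IP over the remaining variables gives
$$P_{\mathbf S:=\mathbf s}(x,\mathbf p)=k_X(x\mid\mathbf p)\,P_{\mathbf S:=\mathbf s,\,X:=x}(\mathbf p).$$
By modularity, the left side equals $k_X(x\mid\mathbf p)P_{\mathbf S:=\mathbf s}(\mathbf p)$. Divide by $k_X(x\mid\mathbf p)>0$. □

So whatever feedback a network contains, setting a variable never changes the distribution of its own direct causes. The familiar conditions on the actual distribution also carry over.

**Theorem 2** *In every network with causal structure $G$:*

*(a) under $P$, each variable is independent of its non-descendants given its parents;*

*(b) there is no proper subgraph $G'$ of $G$, on the same vertices, for which $P=\prod_X P(X\mid\mathbf{Pa}_{G'}(X))$.*

*Proof* (a) The set $\mathbf D$ of non-descendants of $X$ contains the parents of all its members. By the IP, $P$ is therefore the product of $P_{\mathbf D:=\mathbf d}(\mathbf V\setminus\mathbf D)$ and a function of $\mathbf d$. Hence $P(\,\cdot\mid\mathbf D=\mathbf d)=P_{\mathbf D:=\mathbf d}$, and modularity gives $P(X\mid\mathbf{Pa}(X),\mathbf D)=k_X$.

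(b) Suppose $P$ factorizes along both $G$ and a subgraph $G'$. Taking expected logarithms, and writing $H$ for entropy, we get
$$\sum\nolimits_X H(X\mid\mathbf{Pa}_{G'}(X))=H(\mathbf V)=\sum\nolimits_X H(X\mid\mathbf{Pa}(X)).$$
Each term on the left is at least the corresponding term on the right, so they are equal. Thus $X$ is independent of its deleted parents given the retained ones. By positivity, $k_X$ does not depend on any deleted parent. Since $k_X$ depends on every parent, $G'=G$. □

Part (a) is the causal Markov condition. Part (b) extends Theorem 1 of Zhang and Spirtes, since a distribution is Markov to an acyclic graph just in case it factorizes along it. We now show that the cyclic case is far from empty.

**Theorem 3** *A directed graph is the causal structure of some network iff it contains no pair of arrows $X\to Y$ and $Y\to X$. When it contains no such pair, three values per variable suffice.*

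*Proof* Suppose both arrows are present. Set the other variables to values at which $k_Y$ depends on $X$. Suppressing those values, the resulting distribution is $Q(x,y)=k_X(x\mid y)k_Y(y\mid x)$. Modularity gives $Q(x\mid y)=k_X(x\mid y)$. Hence $k_Y(y\mid x)=Q(y)$ for every $x$, a contradiction.[2]

Conversely, let $G$ have no such pair. Give each variable the values $0,1,2$, and put
$$\theta_X=\frac{1+\#\{Y\in\mathbf{Pa}(X):Y=2\}}{2+|\mathbf{Pa}(X)|}.$$
Let $k_X$ give probabilities $\frac23(1-\theta_X)$, $\frac23\theta_X$ and $\frac13$ to the values $0$, $1$ and $2$. It is positive and depends on every parent.

Under any intervention, the product in the IP is the distribution produced as follows. For each free $X$, independently draw a bit $J_X$ that equals $1$ with probability $\frac13$, and a uniform $U_X\in(0,1]$. First put $X=2$ for each $X$ with $J_X=1$. This determines all the $\theta$'s. Then put each remaining free $X$ equal to $1$ if $U_X\le\theta_X$, and to $0$ otherwise. So the product is a probability distribution.

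Since $X$ is not a parent of any of its parents, their values do not involve $J_X$ or $U_X$. The conditional distribution of a free $X$ given its parents is therefore $k_X$ under every intervention, including the empty one. Both axioms follow. □

[2] Everett and Fischer (2020) observed the related fact that $P(x,y)=P(x\mid y)P(y\mid x)$ forces independence.

Acyclicity is thus a further assumption. Still, the networks in this proof are plainly deterministic once the $J$'s and $U$'s are given. One might suspect that every cyclic network conceals some such orderly procedure.

## 3 A network without potential outcomes

We ask very little of a deterministic reading.

> **Potential outcomes:** A network *has potential outcomes* if there are random vectors $\mathbf V_{\mathbf S:=\mathbf s}$ on one probability space, one for each intervention, such that
>
> (i) $\mathbf V_{\mathbf S:=\mathbf s}$ has distribution $P_{\mathbf S:=\mathbf s}$;
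>
> (ii) almost surely, if a free variable $X$ has the value $x$ in $\mathbf V_{\mathbf S:=\mathbf s}$, then $\mathbf V_{\mathbf S:=\mathbf s,\,X:=x}=\mathbf V_{\mathbf S:=\mathbf s}$.

We call the points of the probability space *individuals*. Clause (ii) is the rule of consistency, or composition (Galles and Pearl 1998): setting a variable to the value it would have taken anyway changes nothing. The definition does not mention the graph, and it imposes no independence.

Call a system of structural equations *uniquely solvable* if it has exactly one solution under each intervention, for almost every value of its errors. Such a system supplies potential outcomes, because a solution in which $X=x$ remains a solution when the equation for $X$ is replaced by $X=x$. This is so even if the system has hidden variables, dependent errors, or arguments in its equations that are not parents in $G$.

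**Theorem 4** *There is a network of twelve variables, four with three values and eight with two, that does not have potential outcomes. In particular, no uniquely solvable system of structural equations generates its post-intervention distributions.*

The construction borrows two familiar devices. One is the two-player hat-guessing strategy in which one player bets that the hats agree and the other that they differ, so that exactly one is right (see Butler et al. 2008). The other is the kind of parity count used in proofs of the Kochen–Specker theorem (Cabello et al. 1996).

We first describe an acyclic *block*. It has a binary input $I$, two variables $M,N$ with values $0,1,\bot$, and four binary variables $A,B,C,R$. The value $\bot$ is a blank, and we call $w=abc$, the value of $(A,B,C)$, the block's *address*. Define
$$\sigma(w)=1-ac,\qquad \tau(w)=ab,\qquad \alpha(w)=b(1-c),\qquad \beta=\sigma+\tau-\alpha .$$
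Table 1 shows that all four functions take values in $\{0,1\}$. Put $\lambda=(\sigma+\tau)/2=(\alpha+\beta)/2$.

**Table 1** The four response functions. The first five addresses are called *principal*

| $w$ | 000 | 100 | 110 | 111 | 011 | 001 | 010 | 101 |
|---|---|---|---|---|---|---|---|---|
| $\sigma$ | 1 | 1 | 1 | 0 | 1 | 1 | 1 | 0 |
| $\tau$ | 0 | 0 | 1 | 1 | 0 | 0 | 0 | 0 |
| $\alpha$ | 0 | 0 | 1 | 0 | 0 | 0 | 1 | 0 |
| $\beta$ | 1 | 1 | 1 | 1 | 1 | 1 | 0 | 0 |

The *basic mechanisms* of the block are as follows.

(a) If $I=0$, then $M$ is $0$ or $1$ by the toss of a fair coin. If $I=1$, then $M=\bot$.

(b) If $M=\bot$, then $N$ is $0$ or $1$ by the toss of a fair coin. Otherwise $N=\bot$.

(c) $A$, $B$ and $C$ are the indicators of the events
$$E_A=\{M=1,\ N=\bot\},\qquad E_B=\{N=1\},\qquad E_C=\{N=1-A\}.$$

(d) $R=1$ with probability
$$\rho(M,N,w)=\begin{cases}\sigma(w)&\text{if }N=1,\\ \tau(w)&\text{if }N=0,\\ \alpha(w)&\text{if }N=\bot,\ M=1,\\ \beta(w)&\text{if }N=\bot,\ M=0,\\ \lambda(w)&\text{if }N=M=\bot.\end{cases}$$

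To obtain positivity, fix $0<\varepsilon<1/210$. The mechanism $k_X$ of each variable follows the basic mechanism with probability $1-\varepsilon$, and otherwise picks a value uniformly at random.

**Lemma 5** *Under every intervention on the variables of a block, the distribution of $R$ is the same for both values of the input.*

*Proof* The perturbed block is a mixture of basic blocks subjected to further interventions, with weights that do not depend on the input. So it suffices to treat the basic block. If $M$ or $R$ is set, the claim is immediate. Suppose both are free.

Let $w^\circ$ be the address in which those of $A,B,C$ that are set have their set values, and the free ones are $0$. We claim that the realized address $w$ always satisfies $\rho(M,N,w)=\rho(M,N,w^\circ)$.

- If $N=1$, a free $A$ is $0$, and $\sigma$ does not depend on $b$. A free $C$ is $1$ only when $a=0$, and then $\sigma$ does not depend on $c$.
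- If $N=0$, a free $A$ or $B$ is $0$, and $\tau$ does not depend on $c$.
- If $N=\bot$, a free $B$ or $C$ is $0$. A free $A$ is $1$ only when $M=1$, and $\alpha$ does not depend on $a$.

We may therefore calculate as if the address were $w^\circ$. If $N$ is set to $1$ or $0$, the probability of $R=1$ is $\sigma(w^\circ)$ or $\tau(w^\circ)$ for both inputs. If $N$ is set to $\bot$, it is $\frac12(\alpha+\beta)(w^\circ)$ for input $0$ and $\lambda(w^\circ)$ for input $1$. If $N$ is free, it is $\frac12(\alpha+\beta)(w^\circ)$ for input $0$ and $\frac12(\sigma+\tau)(w^\circ)$ for input $1$. In each case the two agree. □

Now take two blocks, $\mathbf V_1$ and $\mathbf V_2$, and feed each into the other:
$$I_1=R_2,\qquad I_2=1-R_1 .$$
The inputs are abbreviations, so there are twelve variables. Define $P_{\mathbf S:=\mathbf s}$ as the product of the mechanisms of the free variables.

*Proof of Theorem 4* **Step 1: these products form a network.** Fix an intervention, possibly empty. The product has the form $Q_1(\mathbf v_1\mid r_2)\,Q_2(\mathbf v_2\mid r_1)$, where $Q_i$ is the distribution of block $i$ under its share of the intervention, given its input. By Lemma 5, the marginal of $R_2$ under $Q_2(\,\cdot\mid r_1)$ is a distribution $L$ that does not depend on $r_1$. Summing over $\mathbf V_2\setminus\{R_2\}$ therefore leaves
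$$L(r_2)\,Q_1(\mathbf v_1\mid r_2).$$
This is an ordinary acyclic Bayesian network over $\mathbf V_1\cup\{R_2\}$, with $R_2$ as a root. Hence the total mass is one, and each free $X\in\mathbf V_1$ has conditional distribution $k_X$ given its parents. The same argument applies to $\mathbf V_2$. So the IP and modularity hold, and $P$ is positive.

Suppose now, for a contradiction, that the network has potential outcomes.

**Step 2: switching an address variable rarely affects the event that it indicates.** Let $X$ be one of the six address variables, and let $E$ be its event in (c). Set the other five to any values, and call this intervention $\mathbf S:=\mathbf s$. Let $E_0$ and $E_1$ be the sets of individuals for whom $E$ occurs under the further interventions $X:=0$ and $X:=1$. Since $E$ concerns only parents of $X$, Lemma 1 gives $\Pr(E_0)=\Pr(E_1)$. Call this number $p$.

Let $F_1$ be the set of individuals for whom, with $X$ free, $E$ occurs and $X=1$. Let $F_0$ be the set for whom, with $X$ free, $E$ fails and $X=0$. These sets are disjoint, and by modularity $\Pr(F_0)+\Pr(F_1)=1-\varepsilon/2$. Consistency gives $F_1\subseteq E_1$ and $F_0\subseteq E_0^c$, up to null sets. It follows that the symmetric difference of $E_0$ and $E_1$ is contained, up to a null set, in
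$$(F_0\cup F_1)^c\ \cup\ (E_1\setminus F_1)\ \cup\ (E_0^c\setminus F_0).$$
Therefore
$$\Pr(E_0\,\triangle\,E_1)\le\frac\varepsilon2+\bigl(p-\Pr(F_1)\bigr)+\bigl(1-p-\Pr(F_0)\bigr)=\varepsilon. \tag{1}$$

**Step 3: choosing an individual.** Write $[w_1,w_2]$ for the intervention that sets the two addresses and nothing else. Call it principal if both addresses are principal. There are $25$ principal interventions.

Call the outcome of a principal intervention *regular* if each of the six free variables has a value that its basic mechanism allows, given the values of its parents. By modularity, the outcome is irregular with probability at most $6\varepsilon$.

Next consider the following cycle of addresses. Each edge switches one address variable, and is labeled by that variable's event:
$$000\ \overset{M=1,\,N=\bot}{\longleftrightarrow}\ 100\ \overset{N=1}{\longleftrightarrow}\ 110\ \overset{N=0}{\longleftrightarrow}\ 111\ \overset{M=1,\,N=\bot}{\longleftrightarrow}\ 011\ \overset{N=1}{\longleftrightarrow}\ 001\ \overset{N=1}{\longleftrightarrow}\ 000 .$$
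Choose a block, an edge for that block, and a principal address for the other block. There are $2\cdot6\cdot5=60$ choices, each giving a pair of interventions. By (1), the probability that the labeling event occurs under just one member of a given pair is at most $\varepsilon$.

Since $25\cdot6\varepsilon+60\varepsilon=210\varepsilon<1$, there is an individual for whom all $25$ principal outcomes are regular and, in all $60$ pairs, the labeling event occurs under both interventions or under neither. Fix such an individual.

**Step 4: parity.** In a regular outcome, each block has exactly one of $M,N$ different from $\bot$. Call the corresponding statement, one of $M=0$, $M=1$, $N=0$ and $N=1$, the block's *card*. The first two cards occur only with input $0$, and the last two only with input $1$.

Say that block $i$ *wins* if $R_i=I_i$. Block 1 wins iff $R_1=R_2$, and block 2 wins iff $R_1\ne R_2$. So exactly one block wins.

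Whether a block wins depends only on its card and its address. The cards $M=0$ and $M=1$ win where $\beta=0$ and $\alpha=0$, respectively. The cards $N=0$ and $N=1$ win where $\tau=1$ and $\sigma=1$, respectively. Table 2 lists the cases.

**Table 2** Winning cards

| Card | Principal addresses at which it wins, in pairs of *partners* |
|---|---|
| $M=0$ | none |
| $M=1$ | $\{000,100\}$, $\{111,011\}$ |
| $N=0$ | $\{110,111\}$ |
| $N=1$ | $\{100,110\}$, $\{011,000\}$ |

In each pair, the partners are joined in the cycle of Step 3 by edges labeled with that card: two edges for $\{011,000\}$, and one otherwise. (In a regular outcome, $M=1$ is equivalent to $E_A$.)

Define a map on the principal interventions as follows. Find the block that wins for our individual, read its card, and replace that block's address by its partner for that card. By the choice of the individual, the block holds the same card under the new intervention. By Table 2 it wins again, so it is again the only winner. Applying the map twice thus returns the original intervention, and no intervention is mapped to itself. The map divides the $25$ principal interventions into pairs, which is impossible. □

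In this network, every intervention has a well-defined distribution of results, and each distribution is calculated from the actual one by the usual rule. Yet these cannot be the distributions of individual responses that obey consistency. Under a given intervention, either block can be treated as running first, as Step 1 shows. What cannot be done is to give one account of an individual that covers all the interventions together.

The axioms hold here because of the exact cancellation in Lemma 5. The absence of potential outcomes does not require such exactness. The families of distributions that have potential outcomes form a closed polytope, namely the convex hull of the finitely many consistent deterministic assignments. Every family sufficiently close to ours also lies outside it.

The restriction to interventions that set values does matter. Suppose one could read the value that $M$ was about to take, and then overwrite $\bot$ by $0$ and anything else by $1$. With $N:=\bot$ and address $000$, the basic block would copy its input, and doing this in both blocks would demand $R_1=R_2=1-R_1$. Our network is accordingly not consistent under arbitrary local operations in the sense of Baumeler and Wolf (2016). Barrett et al. (2021) conjectured that classical processes that are consistent in that sense, and that factorize along a graph, have deterministic models with independent local noise. Theorem 4 does not contradict their conjecture. It shows that the corresponding statement is false for the interventions that define causal Bayesian networks, even when modularity is added.

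## 4 A deterministic representation for binary variables

The blank value was used to make a fair coin indistinguishable, downstream, from no coin at all. We now show that some third value is indispensable.

This is not because binary networks are acyclic. Let $T$ be a fair coin, and let $X_0,\dots,X_3$ be binary, where $X_j$ has parents $T$ and $X_{j-1}$, with indices modulo $4$. If $j\equiv T \pmod 2$, let $X_j$ equal $X_{j-1}$ with probability $\frac34$. Otherwise let $X_j$ be a fair coin. For each value of $T$, the $X$'s form two independent cause–effect pairs, so both axioms hold. But the causal structure contains a cycle of length four.

**Theorem 6** *Every network of binary variables is generated by a uniquely solvable system of structural equations with independent errors, in which each variable is a function of its parents and its own error.*

We use the simplest candidate. Let the errors $u_X$ be independent and uniform on $(0,1]$. For a vector $v$ of values of $\mathbf V$, write $k_X(1\mid v)$ for the mechanism evaluated at the parents' values in $v$, and put
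$$f_X(v)=1\ \text{ if } u_X\le k_X(1\mid v),\qquad f_X(v)=0\ \text{ otherwise}.$$
As $u$ varies, finitely many systems $(f_X)$ arise, each with positive probability.

Fix $u$. A vector $y$ *solves* $\mathbf W\subseteq\mathbf V$ if $y_X=f_X(y)$ for all $X\in\mathbf W$. It is a *solution of $\mathbf W$ at $v$* if it also agrees with $v$ outside $\mathbf W$. Call $\mathbf W$ *solvable* if it has exactly one solution at every $v$.

Let $\mathbf W$ be solvable, $X\notin\mathbf W$ and $Y\in\mathbf W$. Say that $X$ *moves $Y$ through $\mathbf W$ at $v$* if the two solutions of $\mathbf W$, at $v$ with $X$ reset to $0$ and at $v$ with $X$ reset to $1$, differ in $Y$. A vector that solves a set solves all its subsets. This gives the following fact, provided the sets involved are solvable.

> **Restriction:** If $X$ moves $Y$ through $\mathbf W$, and $\mathbf W'$ is the set of all members of $\mathbf W$ in which the two solutions differ, then $X$ moves $Y$ through $\mathbf W'$ at either solution.

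**Lemma 7** *Fix $u$ and $n\ge1$. Suppose that every set of at most $n$ variables is solvable, and that no variable moves one of its own parents through a set of fewer than $n$ variables. Let $|\mathbf W|\le n$. Suppose $X$ moves $Y$ through $\mathbf W$ at $v$, but through no proper subset of $\mathbf W$ at any vector that agrees with $v$ outside $\mathbf W\cup\{X\}$. Then $X$ moves every member of $\mathbf W$, and the subgraph of $G$ induced on $\mathbf W$ is acyclic.*

*Proof* All vectors in this proof agree with $v$ outside $\mathbf W\cup\{X\}$. Let $y^0$ and $y^1$ be the solutions of $\mathbf W$ with $X=0$ and $X=1$. By Restriction and the minimality of $\mathbf W$, they differ in every member of $\mathbf W$.

We prove acyclicity by induction on $|\mathbf W|$. It is trivial for $|\mathbf W|=1$, so let $|\mathbf W|>1$. Let $z$ be $y^0$ with $X$ reset to $1$. Since $z\neq y^1$, it does not solve $\mathbf W$. Choose $Z\in\mathbf W$ with $f_Z(z)\ne z_Z$. Then
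$$f_Z(y^0)=y^0_Z,\qquad f_Z(z)=y^1_Z. \tag{2}$$
Thus $X$ moves $Z$ through $\{Z\}$, and so $Z\ne Y$ by minimality.

*Claim.* Suppose that $Y\in\mathbf W'\subseteq\mathbf W\setminus\{Z\}$, and that $\mathbf W'$ contains no parent of $Z$. Suppose $Z$ moves $Y$ through $\mathbf W'$ at a vector $t$ that has $t_X=0$ and agrees with $y^0$ on the parents of $Z$. Then $\mathbf W'=\mathbf W\setminus\{Z\}$.

To see this, solve $\mathbf W'\cup\{Z\}$ at $t$ with $X$ reset to $x$. No parent of $Z$ is in the set being solved, so by (2), $Z$ takes the value $y_Z^x$. Hence $Y$ takes the value it has in the solution of $\mathbf W'$ at $t$ with $(X,Z)$ reset to $(x,y^x_Z)$. Since $X$ does not move $Y$ through $\mathbf W'$, we get the same value with $(X,Z)$ reset to $(0,y_Z^x)$. That value depends on $x$, because $Z$ moves $Y$ through $\mathbf W'$ at $t$. So $X$ moves $Y$ through $\mathbf W'\cup\{Z\}$, and this set must be $\mathbf W$. The claim follows.

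Both $y^0$ and $y^1$ solve $\mathbf W\setminus\{Z\}$, and $X$ does not move $Y$ through that set. So its solution with $(X,Z)=(0,y^1_Z)$ has $Y=y^1_Y$. It follows that $Z$ moves $Y$ through $\mathbf W\setminus\{Z\}$ at $y^0$. Let $\mathbf W'$ be the set of all variables that $Z$ so moves. Since $|\mathbf W\setminus\{Z\}|<n$, it contains no parent of $Z$. Restriction and the claim, with $t=y^0$, give $\mathbf W'=\mathbf W\setminus\{Z\}$. Therefore $Z$ has no parent in $\mathbf W$.

Consequently, every vector $t$ with $t_X=0$ agrees with $y^0$ on the parents of $Z$. By the claim, $Z$ moves $Y$ through no proper subset of $\mathbf W\setminus\{Z\}$ at any such vector. The induction hypothesis applies to $Z$, $\mathbf W\setminus\{Z\}$ and $y^0$, and shows that $\mathbf W\setminus\{Z\}$ induces an acyclic graph. Adding $Z$, which has no parent in $\mathbf W$, creates no cycle. □

*Proof of Theorem 6* Note first that if $\mathbf W$ is solvable for every $u$, then its solution has the distribution prescribed by the IP. Indeed, a vector $y$ with the given values outside $\mathbf W$ is the solution iff it solves $\mathbf W$, and this has probability $\prod_{Z\in\mathbf W}k_Z(y_Z\mid y)$.

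We show by induction on $n$ that, for every $u$, all sets of at most $n$ variables are solvable, and no variable moves one of its parents through a set of fewer than $n$ variables. For $n=1$ this holds because no variable is its own parent. Assume it for $n$.

Suppose that for some $u$, a variable $X$ moves its parent $Y$ through $\mathbf W$ at $v$, where $|\mathbf W|=n$. Keeping $X,Y,\mathbf W$ and $v$ fixed, call $u$ *bad* if this happens. The bad $u$ have positive probability. By the induction hypothesis, Lemma 7 applies to each of them. So $\mathbf W$ induces an acyclic graph, and for each bad $u$ the two solutions $y^0,y^1$ are complementary on $\mathbf W$.

We claim that $y^0$ is the same for all bad $u$. Order $\mathbf W$ so that parents precede children, and suppose the claim holds for the variables preceding $Z$. Each parent of $Z$ is either $X$, or is fixed by $v$, or precedes $Z$. So the numbers $k_Z(1\mid y^0)$ and $k_Z(1\mid y^1)$ are the same for all bad $u$. Since $f_Z(y^0)\ne f_Z(y^1)$, the definition of $f_Z$ gives
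$$y^0_Z=1\quad\text{iff}\quad k_Z(1\mid y^0)>k_Z(1\mid y^1).$$
This determines $y^0_Z$, and proves the claim.

Switching $X$ therefore changes $Y$ in the same direction for all bad $u$, and leaves $Y$ unchanged for all other $u$. So it changes the distribution of $Y$ when the variables outside $\mathbf W\cup\{X\}$ are set according to $v$. This contradicts Lemma 1. Hence no variable moves one of its parents through a set of $n$ variables.

Finally, consider a set $\mathbf W\cup\{X\}$ of $n+1$ variables, and any $u$ and $v$. Let $y^0,y^1$ be the solutions of $\mathbf W$ with $X$ reset to $0$ and $1$. The solutions of $\mathbf W\cup\{X\}$ at $v$ are those $y^x$ for which $f_X(y^x)=x$. We have just shown that $y^0$ and $y^1$ agree on the parents of $X$, so $f_X(y^0)=f_X(y^1)$. Exactly one $x$ qualifies. This completes the induction. □

With binary variables, then, the absence of an effect on one's own causes can always be taken to hold for each individual, and not merely in distribution. With three values, even the existence of consistent individual responses can fail.

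## 5 Conclusion

For positive distributions over finite-valued variables, minimality and acyclicity stand in different relations to the interventionist axioms. Minimality follows from them, and in its factorization form it does so whether or not there is feedback. Of acyclicity, only the ban on cycles of length two follows.

Dropping the rest of acyclicity leaves the causal Markov condition and the calculation of post-intervention probabilities intact. It removes the assurance that those probabilities can be attributed to ignorance of definite individual responses. That assurance remains when all variables are binary, and it is lost as soon as three values are allowed. So the intervention principle and modularity do not by themselves license the passage from causal Bayesian networks to structural equations or potential outcomes.

## References

Barrett, J., Lorenz, R., & Oreshkov, O. (2021). Cyclic quantum causal models. *Nature Communications, 12*, 885.

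Baumeler, Ä., Feix, A., & Wolf, S. (2014). Maximal incompatibility of locally classical behavior and global causal order in multiparty scenarios. *Physical Review A, 90*, 042106.

Baumeler, Ä., & Wolf, S. (2016). The space of logically consistent classical processes without causal order. *New Journal of Physics, 18*, 013036.

Bongers, S., Forré, P., Peters, J., & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics, 49*, 2885–2915.

Butler, S., Hajiaghayi, M. T., Kleinberg, R. D., & Leighton, T. (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics, 22*, 592–605.

Cabello, A., Estebaranz, J. M., & García-Alcaine, G. (1996). Bell–Kochen–Specker theorem: A proof with 18 vectors. *Physics Letters A, 212*, 183–187.

Dawid, A. P. (2000). Causal inference without counterfactuals. *Journal of the American Statistical Association, 95*, 407–424.

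Druzdzel, M. J., & Simon, H. A. (1993). Causality in Bayesian belief networks. In *Proceedings of the ninth conference on uncertainty in artificial intelligence* (pp. 3–11). Morgan Kaufmann.

Everett, K., & Fischer, I. (2020). Cycles in causal learning. arXiv:2007.12335.

Ferradini, C., Gitton, V., & Vilasini, V. (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

Galles, D., & Pearl, J. (1998). An axiomatic characterization of causal counterfactuals. *Foundations of Science, 3*, 151–182.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research, 12*, 317–337.

Kunjwal, R., & Oreshkov, O. (2023). Nonclassicality in correlations without causal order. arXiv:2307.02565.

Pearl, J. (2000). *Causality: Models, reasoning, and inference*. Cambridge: Cambridge University Press.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. In *Proceedings of the eleventh conference on uncertainty in artificial intelligence* (pp. 491–498). Morgan Kaufmann.

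Vilasini, V., & Colbeck, R. (2022). General framework for cyclic and fine-tuned causal models and their compatibility with space-time. *Physical Review A, 106*, 032204.

Woodward, J. (2003). *Making things happen: A theory of causal explanation*. Oxford: Oxford University Press.

Zhang, J., & Spirtes, P. (2011). Intervention, determinism, and the causal minimality condition. *Synthese, 182*, 335–347.
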